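# Data-Dependent Graph Kernels Are Nearly Optimal for Additive, Edit-Stable Properties: A Local Rademacher Complexity Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*— The local Rademacher complexity (LRC) has been proposed as a way of ranking graph kernels. We ask how good the best graph kernel is, and whether any other learner can do much better. The targets are all graph functions that add over connected components and change by at most one when an edge or an isolated vertex is deleted. For every sample of $n$ graphs with at most $m$ vertices, we construct a kernel on the sample whose unit ball contains all these targets. At every radius, its LRC is within a factor $m^{o(1)}\log n$ of that of the targets themselves. For regression with Gaussian noise of known variance and test graphs known in advance, kernel ridge regression with a second such kernel is minimax optimal among all estimators, up to a factor of the same order. The kernels depend on the graphs but not on the responses. For general graphs these are existence results. For fixed maximum degree and treewidth, the factors become $O(\log nm)$ and the kernels are given by convex programs of polynomial size. In contrast, on some samples every weighting of the unnormalized neighborhood subgraph pairwise distance kernel whose unit ball contains the targets loses a factor $\Omega(m/\log^2m)$ in LRC.**

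***Index Terms*— Graph edits, graph kernels, kernel methods, local Rademacher complexity (LRC), minimax risk.**

## I. Introduction

A GRAPH kernel fixes the substructures through which a learner sees its data. Common choices are walks [2], Weisfeiler–Lehman (WL) subtrees [3], trees extracted from ordered decompositions [4], and the pairs of neighborhoods used by the neighborhood subgraph pairwise distance kernel (NSPDK) [5]. Oneto *et al.* [1] observed that theory gives little guidance for choosing among them. They proposed to compare kernels through the local Rademacher complexity (LRC), which can be read from the spectrum of the Gram matrix [6], [7]. Such a comparison ranks the members of a list, but it does not tell how far they are from the best possible kernel, or from the best possible learner.

Later work has described which properties given kernels can distinguish [8], and has bounded the capacity and the margins of WL-based models [9], [10]. The LRC has also been used to learn a combination of given kernels [11]. Another line of research relates kernels to edit distances [12]. In particular, edit distances with moves on strings and on ordered trees have low-distortion embeddings in $\ell_1$ [13], [14]. We know of no published result showing that a graph kernel is close to statistically optimal on arbitrary collections of graphs.

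It is not obvious that such a kernel exists. The unit ball of a kernel is an ellipsoid, and kernel ridge regression (KRR) is linear in the responses. On classes shaped like an $\ell_1$ ball, linear estimators lose polynomial factors [15], [16]. The closest positive result is due to Juditsky and Nemirovski [16]. They showed that linear estimators are nearly minimax on projections of symmetric polytopes, with a loss logarithmic in the number of constraints. Stability under graph edits imposes constraints on every subgraph, so a direct application loses a factor of the order of the number of edges.

In this paper, we reduce this loss to $m^{o(1)}\log n$, for any $n$ graphs with at most $m$ vertices, when the targets are additive over components and stable under edits. The main step is combinatorial. We show that $n^2\exp(m^{o(1)})$ constraints describe the targets on the sample up to a factor $m^{o(1)}$. The proof applies Räcke's hierarchical decomposition [17] recursively, and the decompositions of different graphs need not be consistent with each other.

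The resulting kernels are transductive, meaning that they are built from the unlabeled graphs on which they will be used. The general construction is not efficient. For fixed degree and treewidth we give a polynomial one, with a logarithmic loss. This case is relevant to chemistry: for example, the 4337 molecules of the Mutagenicity benchmark have treewidth at most four [19].

Section II defines the targets and the two notions of optimality. Section III derives kernels from short lists of constraints, and Section IV constructs such lists. Section V states the main theorem. Section VI examines some existing graph kernels, and Section VII concludes. The proofs are collected in the Appendix.

## II. Learning Framework

Graphs are finite, simple and undirected. Vertices and edges may carry discrete labels from any alphabet, and isomorphisms preserve them. Let $\mathcal F$ be the class of real, isomorphism-invariant functions such that

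$$f(G\sqcup G')=f(G)+f(G'),\qquad |f(G)-f(G-e)|\le1,\qquad |f(v)|\le1 \tag{1}$$

for all graphs $G,G'$, all edges $e$ of $G$, and all one-vertex graphs $v$.

The first condition says that the property is extensive, as an energy is. The other two bound the effect of an edit. No locality is assumed. The class contains, for example, the number of components, the matching number, the independence number, the size of a maximum cut, and half the sum of the absolute adjacency eigenvalues.

Fix nonempty graphs $G_1,\dots,G_n$ with at most $m$ vertices each, where $n\ge2$ and $m\ge3$. Repetitions are allowed. Put

$$\mathcal F_n=\{(f(G_1),\dots,f(G_n)):f\in\mathcal F\}.$$

We write $|\cdot|$ for the Euclidean norm. The empirical LRC of a set $Z\subseteq\mathbb R^n$ at radius $r>0$ is

$$\widehat R_n(Z,r)=\frac1n\,\mathbb E_\sigma\sup\{\sigma\cdot z:\ z\in Z,\ |z|^2\le nr\}, \tag{2}$$

where $\sigma$ is uniform on $\{\pm1\}^n$. The limit $r\to\infty$ is the global Rademacher complexity.

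For regression, fix training and test indices $I,T\subseteq\{1,\dots,n\}$, which may overlap. One observes $y_i=f(G_i)+\nu\xi_i$ for $i\in I$, where $\nu>0$ is known and the $\xi_i$ are independent standard Gaussians. The risk of an estimator $\hat z=\hat z(y)$ is

$$\mathrm{Risk}(\hat z)=\sup_{f\in\mathcal F}\ \mathbb E\sum_{i\in T}(\hat z_i-f(G_i))^2. \tag{3}$$

Let $\mathrm{Risk}^*$ be its infimum over all estimators. KRR with Gram matrix $K$ is the estimator $\hat z_K=K_{TI}(K_{II}+\nu^2\mathrm{Id})^{-1}y$.

## III. Learning With Kernels

The unit ball of a kernel with Gram matrix $K$, evaluated on the sample, is $\mathcal E(K)=\{K^{1/2}u:|u|\le1\}$. Rescaling a kernel changes its LRC, so any comparison needs a normalization [1, Sec. IV-A]. We normalize by requiring all kernels to express the same targets, and say that $K$ *covers* $\mathcal F$ if $\mathcal F_n\subseteq\mathcal E(K)$. No covering kernel can have an LRC below $\widehat R_n(\mathcal F_n,r)$.

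### A. Edit Space and Spanners

Let $\mathcal V$ be the real vector space whose basis is the set of isomorphism classes of connected graphs. Write $[G]$ for the sum of the components of $G$. Additive functions are then linear functionals on $\mathcal V$. The vectors $[G]-[G-e]$ and $[v]$ are called *elementary edits*. Define

$$\|x\|=\inf\Big\{\sum_j|c_j|:\ x=\sum_jc_jx_j,\ \text{each }x_j\text{ an elementary edit}\Big\}. \tag{4}$$

The dual unit ball is exactly $\mathcal F$. This is an additive analog of the Arens–Eells space used for Lipschitz classifiers in [20].

Two facts will be used repeatedly. First, half the number of components isomorphic to a given connected graph is a member of $\mathcal F$. Hence $\|x\|>0$ for $x\ne0$. Second, on combinations of one-vertex graphs, $\|\cdot\|$ is the $\ell_1$ norm of the coefficients, because signed counts of vertex labels belong to $\mathcal F$.

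For a finite set $\mathcal R\subset\mathcal V$, define $\|x\|_{\mathcal R}$ as in (4), with the members of $\mathcal R$ in place of the elementary edits. Let $\mathcal S$ be a finite set of connected graphs, and let $\alpha\ge1$. We call $\mathcal R$ an *$\alpha$-spanner* for $\mathcal S$ if its members have norm at most one and

$$\|x\|_{\mathcal R}\le\alpha\|x\|\qquad\text{for all }x\in\operatorname{span}\mathcal S. \tag{5}$$

The members of $\mathcal R$ may involve graphs outside $\mathcal S$.

### B. From Spanners to Kernels

Let $\mathcal R$ be an $\alpha$-spanner of size $D$ for the set $\mathcal S$ of components of the sample. Identify $\operatorname{span}\mathcal R$ with $\mathbb R^d$, and let $\Phi$ be the matrix with rows $[G_1],\dots,[G_n]$. Then

$$\mathcal F_n\ \subseteq\ \mathcal P:=\{\Phi w:\ |\rho\cdot w|\le1\ \text{for all }\rho\in\mathcal R\}\ \subseteq\ \alpha\mathcal F_n. \tag{6}$$

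The first inclusion holds because $\|\rho\|\le1$. For the second, (5) gives $|w\cdot x|\le\alpha\|x\|$ on $\operatorname{span}\mathcal S$. The Hahn–Banach theorem extends $w/\alpha$ from this subspace to a member of $\mathcal F$.

Each positive probability vector $p$ on $\mathcal R$ defines a Gram matrix

$$K_p=\Phi M_p^{-1}\Phi^T,\qquad M_p=\sum_{\rho\in\mathcal R}p_\rho\,\rho\rho^T. \tag{7}$$

Since $\mathcal E(K_p)=\{\Phi w:w^TM_pw\le1\}\supseteq\mathcal P$, every $K_p$ covers $\mathcal F$. One choice of $p$ is nearly optimal at all radii simultaneously.

*Theorem 1: There is a $p$ such that the eigenvalues $\lambda_i$ of $K_p$ satisfy, for every $r>0$,*

$$\widehat R_n(\mathcal F_n,r)\le\widehat R_n(\mathcal E(K_p),r)\le\frac1n\sqrt{2\sum_{i=1}^n\min(nr,\lambda_i)}\le C_1\widehat R_n(\mathcal F_n,r), \tag{8}$$

*where $C_1=20\alpha\sqrt{(2+\log_2n)\ln(2D)}$.*

See Appendix A for the proof.

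*Theorem 2: For all $I,T,\nu$, there is a matrix $Q\succeq0$, given by a semidefinite program of size polynomial in $n$ and $D$, such that $K=\Phi Q\Phi^T$ satisfies*

$$\mathrm{Risk}(\hat z_K)\le C_2\,\mathrm{Risk}^*,\qquad C_2=64\alpha^2\ln(32D). \tag{9}$$

Given (6), Theorem 2 is essentially the result of [16]. Appendix B gives their argument in a form where the logarithm depends only on $D$.

## IV. Small Spanners for Graphs

It remains to make both $\alpha$ and $\log D$ small. A decomposition in (4) may pass through graphs unrelated to the sample. The next lemma replaces it by deletions inside copies of the given graphs.

*Lemma 3: Let $x$ be a rational combination of members of $\mathcal S$. There are an integer $q\ge1$, disjoint unions $A,B$ of copies of members of $\mathcal S$, and edge sets $F_A,F_B$ such that*

$$qx=[A]-[B],\qquad |F_A|+|F_B|\le2q\|x\|,$$

*and $A-F_A$ and $B-F_B$ are isomorphic up to isolated vertices.*

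The proof, in Appendix C, uses the cancellation principle of Garsia and Milne [21].

A *piece* of $G$ is a connected subgraph $P$, not necessarily induced. Its *cost* is

$$c(P)=\sum_{v\in V(P)}(\deg_Gv-\deg_Pv).$$

The costs of the components of $G-F$ sum to $2|F|$.

Lemma 3 matches pieces of different graphs, and there are exponentially many pieces. We approximate them using the following known theorem, in which $\partial U$ is the set of edges with exactly one end in $U$.

*Theorem 4 [17], [18]: There are $\beta=O(\log^4m)$ and $h=O(\log m)$, both at least one, with the following property. Every connected graph $G$ with at most $m$ vertices has a rooted tree of vertex sets, called clusters, with at most $h$ levels. The root is $V(G)$, the leaves are the singletons, and the children of a cluster partition it. For every $U\subseteq V(G)$, the indicator of $U$ extends from the leaves to a $\{0,1\}$-valued function $a$ on all clusters such that*

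$$\sum_{C\ne\mathrm{root}}|a(C)-a(\mathrm{parent}\,C)|\,|\partial C|\le\beta|\partial U|. \tag{10}$$

This is the single-commodity case of the cited routing theorem, combined with the max-flow min-cut theorem on the tree.

*Lemma 5: For every piece $P$ of such a graph $G$, there is a vector $u(P)=\sum_C\varepsilon_C[G[C]]$, with $C$ ranging over the clusters and $\varepsilon_C\in\{-1,0,1\}$, such that*

$$\|[P]-u(P)\|\le3\beta\,c(P).$$

*If $P$ is a single vertex, one can take $u(P)=[P]$.*

A graph has few large clusters, so the vectors $u(P)$ have few patterns of coefficients on them. For each pair of graphs and each pattern, we keep only the combination of least norm. The error made in this way involves only small clusters, and it is passed to the next round.

*Lemma 6: Let $\ell\ge b\ge2$ be integers, and let the members of $\mathcal S$ have at most $\min(\ell,m)$ vertices. There are*

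1) *a set $\mathcal S'$ of at most $mh|\mathcal S|$ connected graphs with at most $\min(\ell/b,m)$ vertices, and*
2) *a set $\mathcal R$ of at most $|\mathcal S|^2(2m+3)^{2bh}$ unit vectors,*

*such that for every rational $x\in\operatorname{span}\mathcal S$ there is a rational $x'\in\operatorname{span}\mathcal S'$ with $\|x-x'\|_{\mathcal R}\le26\beta\|x\|$.*

Iterating this lemma gives our main combinatorial result.

*Theorem 7: Every finite nonempty set $\mathcal S$ of connected graphs with at most $m$ vertices has an $\alpha$-spanner of size $D$, where*

$$\alpha\le e^{O(\sqrt{\log m\log\log m})},\qquad \ln D\le2\ln|\mathcal S|+e^{O(\sqrt{\log m\log\log m})}.$$

Lemmas 5 and 6 and Theorem 7 are proved in Appendix D. When the degree and the treewidth are bounded, an explicit spanner does better.

*Theorem 8: Suppose in addition that the members of $\mathcal S$ have degree at most $\Delta\ge1$ and treewidth at most $t$, and put $\kappa=(t+1)\Delta$. Let $\mathcal R$ consist of their single vertices and of the edits $[P]-[P-e]$ of their pieces of cost at most $24\kappa$. Then $\mathcal R$ is a $97\kappa$-spanner of size at most $|\mathcal S|\,m^{O(\kappa)}$.*

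The proof is in Appendix E.

## V. Optimality of Graph Kernels

The sample has at most $nm$ components. Substituting Theorems 7 and 8 into Theorems 1 and 2 gives the main result.

*Theorem 9: Let $G_1,\dots,G_n$ be arbitrary graphs with at most $m$ vertices, and let $\mathcal F$ be the class (1).*

1) *There is a Gram matrix, depending only on these graphs, that covers $\mathcal F$ and satisfies (8) at every radius with*
$$C_1\le e^{O(\sqrt{\log m\log\log m})}\log n.$$
*In particular, its LRC is at most $C_1$ times that of any other covering kernel.*

2) *For all $I,T,\nu$, there is a Gram matrix $K$, depending only on these data and on the graphs, such that*
$$\mathrm{Risk}(\hat z_K)\le e^{O(\sqrt{\log m\log\log m})}\log n\cdot\mathrm{Risk}^*.$$

3) *If the graphs have degree at most $\Delta\ge1$ and treewidth at most $t$, the two factors can be replaced by $O(\kappa^{3/2}\log nm)$ and $O(\kappa^3\log nm)$, where $\kappa=(t+1)\Delta$. For fixed $t$ and $\Delta$, both matrices are given by convex programs that can be written down in polynomial time.*

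*All constants in the $O(\cdot)$ bounds are absolute.*

For the last assertion, one lists the pieces of Theorem 8 and identifies the isomorphic ones. This takes polynomial time at fixed treewidth [23].

Part 1 shows that the eigenvalue curve studied in [1], computed for a suitable kernel, estimates the LRC of the whole class $\mathcal F$ from both sides. Part 2 compares KRR with all estimators, including graph neural networks of any size. The comparison concerns the worst case over $\mathcal F$ on the given graphs. Another learner may still do better on a particular target.

Both parts use Gram matrices in which isomorphic graphs have equal rows. The matrix of part 1 also gives nonisomorphic graphs different rows, because it covers $\mathcal F$. Computing it for general graphs is therefore at least as hard as graph isomorphism, as for the complete kernels of [2].

## VI. Existing Graph Kernels

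The WL and random walk kernels need not cover $\mathcal F$ at any depth or scale. They do not distinguish a hexagon from two triangles, while the number of components does.

The NSPDK separates all graphs once its radius is large enough, so it needs a quantitative argument. Let $\phi_{\eta,d}(G)$ count the ordered pairs of vertices at distance $d$, classified by the isomorphism types of their rooted balls of radius $\eta$. Consider the kernels

$$k(G,G')=\sum_{\eta,d\ge0}c_{\eta,d}\,\phi_{\eta,d}(G)\cdot\phi_{\eta,d}(G'),\qquad c_{\eta,d}\ge0, \tag{11}$$

with finitely many nonzero weights. They include the unnormalized NSPDK for all hyperparameter values, and all nonnegative combinations of these kernels.

*Theorem 10: For infinitely many $m$, there is a sample of $n=3m^2$ graphs with at most $m$ vertices, degree at most three and treewidth at most two, on which every covering kernel of the form (11) satisfies*

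$$\widehat R_n(\mathcal E(K),m^2)\ge\Omega\!\left(\frac m{\log^2m}\right)\widehat R_n(\mathcal F_n,m^2).$$

The proof is in Appendix F. On the same sample, Theorem 9 gives a ratio of $O(\log m)$. No search over the weights in (11) can close this gap.

## VII. Conclusion

For additive, edit-stable targets, every finite sample of graphs admits kernels whose LRC and transductive regression risk are optimal up to a factor $m^{o(1)}\log n$. For fixed degree and treewidth, the loss is logarithmic and the construction is polynomial. Its exponent is large, and we make no claim about practical running times.

Two questions remain open. The first is whether the factor for general graphs can be made polylogarithmic in $m$. The second is whether comparable guarantees hold for a kernel chosen before the test graphs are seen.

## Appendix: Proofs

### A. Proof of Theorem 1

Put $s=nr$ and $N_p=M_p+\Phi^T\Phi/s$. By the Woodbury identity,

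$$\Gamma_p(s):=\operatorname{tr}(\Phi N_p^{-1}\Phi^T)=\sum_i\frac{s\lambda_i(K_p)}{s+\lambda_i(K_p)}.$$

Hence $\Gamma_p(s)\le\sum_i\min(s,\lambda_i(K_p))\le2\Gamma_p(s)$.

If $w^TM_pw\le1$ and $|\Phi w|^2\le s$, then $w^TN_pw\le2$. The Cauchy–Schwarz and Jensen inequalities give $n\widehat R_n(\mathcal E(K_p),r)\le\sqrt{2\Gamma_p(s)}$. This is the standard bound [6], [7], and it proves the first two inequalities of (8) for every $p$.

*One radius.* Let $\Pi$ be the set of probability vectors with all entries at least $1/(2D)$. Let $p$ minimize the convex function $\Gamma_p(s)$ on $\Pi$, and call the minimum $\Gamma=\Gamma^*(s)$. We use the first-order condition, as in the theory of optimal designs [24]. The derivative in $p_\rho$ is $-\gamma_\rho$, where $\gamma_\rho=|\Phi N_p^{-1}\rho|^2$. The average of the uniform vector and the point mass at $\rho$ lies in $\Pi$. Comparing $p$ with it gives

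$$\frac{\gamma_\rho}2\le\sum_{\rho'}p_{\rho'}\gamma_{\rho'}=\operatorname{tr}(\Phi N_p^{-1}M_pN_p^{-1}\Phi^T)\le\Gamma.$$

Define

$$w=N_p^{-1}\Phi^T\sigma,\qquad X=\sigma\cdot\Phi w=|N_p^{-1/2}\Phi^T\sigma|^2,\qquad Y=\max_\rho|\rho\cdot w|+\frac{|\Phi w|}{\sqrt s}.$$

Each $\rho\cdot w$ is a Rademacher sum of variance $\gamma_\rho\le2\Gamma$. Moreover $\mathbb E|\Phi w|^2\le s\Gamma$, because $\Phi^T\Phi\preceq sN_p$. The sub-Gaussian maximal inequality yields

$$\mathbb EY\le(1+2\sqrt{\ln2D})\sqrt\Gamma.$$

We have $\mathbb EX=\Gamma$, so the Khinchin–Kahane inequality [25] gives $(\mathbb E\sqrt X)^2\ge\Gamma/2$.

When $Y>0$, the vector $\Phi w/(\alpha Y)$ lies in $\mathcal F_n$ by (6), and its squared norm is at most $s$. When $Y=0$, also $X=0$, and we set $X/Y=0$. By Cauchy–Schwarz,

$$\alpha n\widehat R_n(\mathcal F_n,r)\ge\mathbb E\frac XY\ge\frac{(\mathbb E\sqrt X)^2}{\mathbb EY}\ge\frac{\sqrt{\Gamma^*(s)}}{7\sqrt{\ln2D}}. \tag{12}$$

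*All radii.* Put $g_p(s)=\Gamma_p(s)/s$ and $g(s)=\Gamma^*(s)/s$. These functions are continuous and decrease from $\operatorname{rank}\Phi$ to zero. For each integer $j\ge0$ with $2^j<\operatorname{rank}\Phi$, let $s_j$ be the least $s$ with $g(s)\le2^j$, and let $p_j$ be a minimizer at $s_j$. Let $p_\infty$ minimize $\operatorname{tr}K_p$ on $\Pi$. This list has $J\le2+\log_2n$ members.

For every $s$, some member $p$ of the list has $g_p(s)\le2g(s)$:

1) If $g(s)\le1/2$, all eigenvalues of the optimal kernel at $s$ are at most $s$. Hence $g(s)\ge\operatorname{tr}K_{p_\infty}/(2s)\ge g_{p_\infty}(s)/2$.
2) Otherwise, choose $j\ge0$ with $g(s)\le2^j<2g(s)$. If $2^j\ge\operatorname{rank}\Phi$, any member works. If not, then $s\ge s_j$, and $g_{p_j}(s)\le g_{p_j}(s_j)\le2^j$.

Let $\bar p$ be the average of the list. Since $N_{\bar p}\succeq N_p/J$ for each member $p$, we get $\Gamma_{\bar p}(s)\le2J\Gamma^*(s)$ for all $s$. Thus $2\sum_i\min(s,\lambda_i(K_{\bar p}))\le8J\Gamma^*(s)$. Together with (12), this proves the last inequality of (8), because $7\sqrt8<20$. ∎

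### B. Proof of Theorem 2

Let $\mathcal Q=\{Q\succeq0:\rho^TQ\rho\le1\text{ for all }\rho\in\mathcal R\}$. This set is convex, and it is compact because $\mathcal R$ spans $\mathbb R^d$. Let $\Phi_I$ and $\Phi_T$ be the row submatrices of $\Phi$, and define

$$\Psi(L,Q)=\operatorname{tr}\big((\Phi_T-L\Phi_I)Q(\Phi_T-L\Phi_I)^T\big)+\nu^2\operatorname{tr}(LL^T).$$

This function is strongly convex in $L$ and affine in $Q$. It therefore has a saddle point $(L^*,Q^*)$, whose value we call $\Lambda$. Minimizing over $L$ shows that $L^*y=\hat z_K$ for $K=\Phi Q^*\Phi^T$. The matrix $Q^*$ maximizes $\min_L\Psi(L,Q)$, which is the trace of a Schur complement, so it solves a semidefinite program.

By (6), every target has the form $\Phi w$ with $ww^T\in\mathcal Q$. The expected error of $\hat z_K$ on it is $\Psi(L^*,ww^T)\le\Lambda$.

For the lower bound, put $\theta=1/(2\alpha^2\ln(32D))$ and draw $w\sim N(0,\theta Q^*)$. By a union bound, with probability at least $15/16$ we have $|\rho\cdot w|\le1/\alpha$ for all $\rho$, and hence $\Phi w\in\mathcal F_n$.

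Given $y=\Phi_Iw+\nu\xi$, the vector $\Phi_Tw$ is Gaussian with a deterministic covariance $\Sigma$, and

$$\operatorname{tr}\Sigma=\min_L\Psi(L,\theta Q^*)\ge\theta\Lambda.$$

Let $\zeta\sim N(0,\Sigma)$. Among balls of a given radius, the centered one has the largest probability under this law [26]. Since $\mathbb E|\zeta|^4\le3(\operatorname{tr}\Sigma)^2$, the Paley–Zygmund inequality gives, for any estimator,

$$\mathbb P\{|\hat z-\Phi_Tw|^2\ge\operatorname{tr}\Sigma/4\}\ge\mathbb P\{|\zeta|^2\ge\operatorname{tr}\Sigma/4\}\ge3/16.$$

With probability at least $1/8$, this error occurs while $\Phi w\in\mathcal F_n$. Hence $\mathrm{Risk}^*\ge\theta\Lambda/32$. ∎

### C. Proof of Lemma 3

The case $x=0$ is trivial. Otherwise, choose a decomposition in (4) of cost less than $2\|x\|$. Its coefficients solve a rational linear system, so they may be taken rational. Clearing denominators, we obtain $q$, $A$ and $B$ with

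$$qx=[A]-[B]=\sum_{i\in J_+}([H_i]-[H_i-e_i])-\sum_{i\in J_-}([H_i]-[H_i-e_i])+[Z_+]-[Z_-].$$

Here $J_+$ and $J_-$ are disjoint index sets with $|J_+|+|J_-|\le2q\|x\|$, and $Z_\pm$ are edgeless graphs.

Let $H$ be the disjoint union of all the $H_i$, and put $H_\pm=H-\{e_i:i\in J_\pm\}$. The identity says that there is an isomorphism

$$\psi:\ A\sqcup Z_-\sqcup H_+\ \longrightarrow\ B\sqcup Z_+\sqcup H_-.$$

The graphs $H_+$ and $H_-$ share the vertex set $V(H)$. Starting from a vertex of $A\sqcup Z_-$, apply $\psi$ until the image leaves $V(H)$. Since $\psi$ is bijective, these trajectories are finite and disjoint. They define a label-preserving bijection $\pi$ onto the vertices of $B\sqcup Z_+$.

Now follow an edge of $A$ in the same way. Its trajectory continues while it is an edge of $H_+$. It ends either at an edge of $B$, which is its image under $\pi$, or at some $e_i$ with $i\in J_+$. The trajectories are disjoint, so at most $|J_+|$ edges end in the second way. Let $F_A$ consist of these edges.

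Define $F_B$ symmetrically using $\psi^{-1}$, so that $|F_B|\le|J_-|$. The remaining edges correspond bijectively, with their labels. Thus $\pi$ is an isomorphism from $(A-F_A)\sqcup Z_-$ to $(B-F_B)\sqcup Z_+$. ∎

### D. Proofs of Lemmas 5 and 6 and of Theorem 7

*Proof of Lemma 5:* A single vertex is itself a cluster, which proves the last assertion. In general, put $U=V(P)$ and take $a$ from Theorem 4. Set $\varepsilon_C=a(C)-a(\mathrm{parent}\,C)$, with the value of $a$ above the root taken to be zero.

Call $C$ positive or negative according to the sign of $\varepsilon_C$. Along any path from the root, the nonzero signs alternate, starting with a positive one. The root has empty boundary, so (10) gives $\sum_C|\varepsilon_C||\partial C|\le\beta|\partial U|$.

For a positive cluster $C$, let $C_1,\dots,C_k$ be the highest negative clusters below it, and put $U_C=C\setminus\bigcup_iC_i$. Each negative cluster arises in this way exactly once, and the sets $U_C$ partition $U$. Deleting from $G[C]$ the edges that leave the sets $C_i$ shows that

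$$\Big\|[G[C]]-\sum_i[G[C_i]]-[G[U_C]]\Big\|\le\sum_i|\partial C_i|.$$

Summing over the positive clusters, we get $\|u(P)-\sum_C[G[U_C]]\|\le\beta|\partial U|$.

An edge between two different sets $U_C$ lies in the boundary of a positive or negative cluster. Hence $\|[G[U]]-\sum_C[G[U_C]]\|\le\beta|\partial U|$. Finally, $\|[G[U]]-[P]\|\le c(P)$ and $|\partial U|\le c(P)$. The total is at most $(2\beta+1)c(P)$. ∎

*Proof of Lemma 6:* Fix a tree of clusters for each $G\in\mathcal S$. Call a cluster *large* if it has more than $\ell/b$ vertices, and *small* otherwise. Clusters on the same level are disjoint, so each tree has at most $bh$ large clusters. Let $\mathcal S'$ consist of the components of the graphs induced by small clusters. It has at most $mh|\mathcal S|$ members and includes the single vertices of the graphs in $\mathcal S$.

A *relation* is an expression

$$\sum_Cz_C[G[C]]+\sum_{C'}z'_{C'}[G'[C']],$$

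where $G,G'\in\mathcal S$, the sums run over their clusters, and the coefficients are integers of absolute value at most $m+1$. Its *pattern* is the pair $(G,G')$ together with the coefficients of the large clusters. There are at most $|\mathcal S|^2(2m+3)^{2bh}$ patterns. Two relations with the same pattern differ by an integer vector in $\operatorname{span}\mathcal S'$.

For each pattern, choose a relation of least norm as its representative. Let $\mathcal R$ consist of the nonzero representatives, scaled to norm one.

Given $x$, apply Lemma 3 and put $k=|F_A|+|F_B|$. We use relations of two kinds.

1) For each copy of a graph $G$ in $A$ or $B$, with deleted edge set $F$, take $[G]-\sum_Pu(P)$, where $P$ ranges over the components of $G-F$. There are at most $m$ components, so this is a relation. By Lemma 5, its norm is at most $|F|+6\beta|F|\le7\beta|F|$.

2) Match the components of $A-F_A$ having at least two vertices with the isomorphic components of $B-F_B$. For each matched pair $(P,P')$, take $u(P)-u(P')$. Since $[P]=[P']$, its norm is at most $3\beta(c(P)+c(P'))$.

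Add the relations of the first kind from $A$, subtract those from $B$, and add those of the second kind. The terms $u(P)$ cancel, except for single vertices. The result therefore differs from $qx$ by an integer vector in $\operatorname{span}\mathcal S'$. The norms of the relations used sum to at most $7\beta k+6\beta k\le26\beta q\|x\|$.

Now replace each relation by its representative. No norm increases, and the signed sum changes by an integer vector in $\operatorname{span}\mathcal S'$. Dividing by $q$ proves the lemma. ∎

*Proof of Theorem 7:* Put $b=\lceil e^{\sqrt{\ln m\ln\ln m}}\rceil$ and $J=\lceil\log_bm\rceil$. Starting from $\mathcal S_0=\mathcal S$, apply Lemma 6 with $\ell=b^J,b^{J-1},\dots,b$. This gives sets $\mathcal S_1,\dots,\mathcal S_J$, and $\mathcal S_J$ consists of single vertices. Let $\mathcal R$ be the union of $\mathcal S_J$ and the $J$ sets of unit vectors.

A rational $x=x_0$ gives rational vectors $x_j\in\operatorname{span}\mathcal S_j$ with $\|x_j-x_{j+1}\|_{\mathcal R}\le26\beta\|x_j\|$. Since $\|\cdot\|\le\|\cdot\|_{\mathcal R}$, it follows that $\|x_{j+1}\|\le27\beta\|x_j\|$. Moreover, $\|x_J\|_{\mathcal R}=\|x_J\|$. Summing the geometric series,

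$$\|x\|_{\mathcal R}\le2(27\beta)^J\|x\|.$$

In particular $\|\cdot\|_{\mathcal R}$ is a norm on the finite-dimensional space $\operatorname{span}\mathcal S$, so the inequality extends to real $x$ by continuity.

Finally, $|\mathcal S_j|\le(mh)^j|\mathcal S|$, and therefore

$$D\le(J+1)\,|\mathcal S|^2(mh)^{2J}(2m+3)^{2bh}.$$

Both bounds follow from $J\le1+\sqrt{\ln m/\ln\ln m}$, $\ln(27\beta)=O(\ln\ln m)$ and $h=O(\ln m)$. ∎

### E. Proof of Theorem 8

A piece of cost at most $24\kappa$ is a component left by deleting at most $24\kappa$ edges. This gives the size bound.

In a graph of treewidth at most $t$ with nonnegative vertex weights, one can remove at most $t+1$ vertices so that every remaining component has at most half the total weight [22]. We call the set of edges incident to these vertices a *halving cut*. It has at most $\kappa$ edges.

Let $x$ be rational. Apply Lemma 3, put $k=|F_A|+|F_B|$, and match the components as in Appendix D.

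*Step 1: reducing the costs.* Identify the two pieces of a matched pair $(P,P')$. Weight each vertex by its contribution to $W=c(P)+c(P')$. If $W>16\kappa$, delete a halving cut from both pieces and match the resulting components.

The total weight grows by at most $4\kappa$, and each new pair has weight at most $W/2+2\kappa$. Consider the potential $\sum\max(W-6\kappa,0)$, summed over all pairs. If at least two new pairs have weight above $6\kappa$, the new pairs contribute at most $W-8\kappa$. Otherwise they contribute at most $W/2-4\kappa$. In both cases the potential drops by at least $2\kappa$.

The potential starts at no more than $2k$. There are thus at most $k/\kappa$ steps, each deleting at most $2\kappa$ edges. At the end, at most $3k$ edges are deleted in total, and every component has cost at most $16\kappa$.

*Step 2: ordering the deletions.* Suppose that all components of $G-F$ have cost at most $16\kappa$. We claim that

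$$\|[G]-[G-F]\|_{\mathcal R}\le8\kappa|F|. \tag{13}$$

Starting from $P=G$, we recurse on pieces $P$ with $c(P)\le4\kappa$ and $F_P:=F\cap E(P)\ne\emptyset$. Let $S$ be the union of two halving cuts of $P$, one for the weights $\deg_G-\deg_P$ and one for the degrees in $F_P$. Every component $P'$ of $P-S$ with at least two vertices satisfies

$$c(P')\le c(P)/2+2\kappa\le4\kappa,\qquad |F_{P'}|\le|F_P|/2.$$

We have

$$[P]-[P-F]=([P]-[P-S])-([P-F]-[P-F-S])+\sum_{P'}([P']-[P'-F]).$$

Each of the first two brackets is a sum of at most $2\kappa$ elementary edits, obtained by deleting the edges of $S$ one at a time. In the first bracket, the edited pieces have cost at most $8\kappa$. In the second, each edited piece lies in a component of $G-F$. Its cost receives at most $16\kappa$ from $F$, at most $4\kappa$ from edges outside $P$, and at most $4\kappa$ from $S$. All these edits therefore belong to $\mathcal R$.

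For each $i\ge0$, the recursive calls with $2^i\le|F_P|<2^{i+1}$ concern edge-disjoint pieces, so there are at most $|F|/2^i$ of them. There are at most $2|F|$ calls in all, which proves (13).

*Step 3: conclusion.* Applying (13) to every copy in $A$ and $B$ gives $qx=y+z$. Here $\|y\|_{\mathcal R}\le24\kappa k\le48\kappa q\|x\|$, and $z$ is a combination of single vertices. Hence

$$\|z\|_{\mathcal R}=\|z\|\le q\|x\|+\|y\|_{\mathcal R}.$$

It follows that $\|x\|_{\mathcal R}\le(1+96\kappa)\|x\|$. Continuity extends this to real $x$. ∎

### F. Proof of Theorem 10

Let $\tau\ge5$ be an integer, and put $m=2^{\tau+1}-1+8\tau$ and $q=m^2$. For $i=1,\dots,q$, the sample contains three graphs. Vertices are blank unless a label is specified.

1) $A_i$ is a cycle of length $16\tau$ with label $i$ at the positions $2\tau\cdot\{0,1,3,4\}$.
2) $B_i$ is the same cycle with label $i$ at the positions $2\tau\cdot\{0,1,2,5\}$.
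3) $H_i$ is a complete binary tree of height $\tau$ whose root has label $-i$, with a path of $8\tau$ further vertices attached to the root.

*The targets.* Every $f\in\mathcal F$ satisfies $|f(A_i)|,|f(B_i)|\le32\tau$ and $|f(H_1)|\le2m$. Replacing the root shows that $|f(H_i)-f(H_1)|\le8$. Hence, for all $r$,

$$\widehat R_n(\mathcal F_n,r)\le\frac{64\tau q+8q+2m\sqrt q}{3q}=O(\tau). \tag{14}$$

*Covering forces large weights.* The sets $\{0,1,3,4\}$ and $\{0,1,2,5\}$ have the same multiset of differences modulo 8. Only the second contains three consecutive residues, so $A_i\not\cong B_i$.

A ball of radius $\eta<\tau$ in these cycles contains at most one labeled vertex. The indicator that it has a given type is therefore affine in the indicators of the labeled positions. Each coordinate of $\phi_{\eta,d}$ is then a rotation-invariant polynomial of degree at most two in those indicators, and depends only on the multiset of differences. Thus $\phi_{\eta,d}(A_i)=\phi_{\eta,d}(B_i)$ unless $\eta\ge\tau$ and $d\le8\tau$.

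Let $c$ be the sum of the weights $c_{\eta,d}$ over this range. Each vector $\phi_{\eta,d}$ of a cycle is nonnegative, with sum at most $32\tau$. The squared feature-space distance between $A_i$ and $B_i$ is therefore at most $2048\tau^2c$.

For $\epsilon\in\{\pm1\}^q$, let $f_\epsilon$ be the additive function with value $\epsilon_i/2$ on $A_i$ and zero on all other connected graphs. It belongs to $\mathcal F$, since deleting an edge either destroys one such cycle and creates none, or creates at most two.

Let $a\in\mathbb R^n$ have entry $\epsilon_i$ at $A_i$, entry $-\epsilon_i$ at $B_i$, and zero elsewhere. Since $K$ covers $f_\epsilon$, we have $q^2/4\le a^TKa$. Averaging over $\epsilon$ gives $q^2/4\le2048\tau^2cq$, that is,

$$c\ge\frac q{8192\tau^2}.$$

*Large weights inflate the LRC.* Fix $\eta\ge\tau$ and $d\le8\tau$. Pair each of the $2^\tau$ leaves of the binary tree in $H_i$ with the vertex at distance $d$ on its way to the end of the attached path. By symmetry, all these pairs have the same type. This type contains the label $-i$, so it occurs in no other sample graph.

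Consequently, $K$ dominates $\gamma=4^\tau q/(8192\tau^2)$ times the projection onto the coordinates of $H_1,\dots,H_q$. So $\mathcal E(K)$ contains the ball of radius $\sqrt\gamma$ in these coordinates. Since $\gamma\le nm^2$,

$$\widehat R_n(\mathcal E(K),m^2)\ge\frac{\sqrt{\gamma q}}{3q}=\Omega(m/\tau).$$

Comparing with (14) and using $\tau=\Theta(\log m)$ completes the proof. ∎
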